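# Beyond Rollouts: Tight Quantum Query Bounds for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to a quantum simulator are needed to estimate $k$ action-values of a fixed policy to accuracy $\epsilon$, in a discounted Markov decision process with $S$ states and effective horizon $H$. Put $n=\min\{k,S\}H/\epsilon$. When every transition has a bounded number of possible outcomes, we show that the answer is

$$\widetilde\Theta\Big(\frac{kH}{\epsilon}+n\sqrt H+\min\{\sqrt{nSH},\,nH\}\Big).$$

For arbitrary transitions we prove the upper bound $\widetilde O(kH/\epsilon+n\sqrt H+SH)$, which is optimal at high accuracy. Both upper bounds improve on the better of amplitude estimation and quantum value iteration by a factor of up to $\sqrt H$. They rest on two methods that, after preprocessing, reduce the cost of a $T$-step rollout to about $\sqrt T$ queries. Neither method requires reversibility or a spectral condition.

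## 1 Introduction

Policy evaluation is the inner loop of policy iteration. Cherukuri, Lala and Yardi [1] proposed Q-Policy to accelerate it on a quantum computer. Their main theorem (Theorem 5.2 there) states that $\widetilde O(d\kappa/\epsilon)$ queries give $Q^\pi$ to Euclidean error $\epsilon$, where $d$ bounds the number of successors of a state–action pair and $\kappa$ is a spectral parameter. A bound that ignores the number of values returned cannot hold (Appendix B). It nevertheless raises a natural question: how must the cost of evaluation depend on the size of the environment?

Two rigorous approaches are known. Amplitude estimation on rollouts [4, 5, 6] returns one value with $\widetilde O(H^2/\epsilon)$ queries, regardless of $S$. Quantum value iteration [2], applied to a fixed policy, returns all state values with $\widetilde O(SH^{3/2}/\epsilon+SH^2)$ queries. The first falls short of a quadratic speedup over the classical cost $\widetilde O(H^3/\epsilon^2)$. The second pays a factor $S$ even if only one value is wanted.

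We show that $H^{3/2}/\epsilon$ queries per value suffice, plus an additive term that depends on $S$. For sparse transitions, the setting of [1], we determine that term up to logarithms.

## Contributions and Scope

- **Faster evaluation.** Theorem 5.3 gives the upper bounds in Table 1 and extends them to any number of values.
- **Matching lower bound.** Theorem 5.4 shows that, for bounded $d$, the result is optimal in all four parameters $k,S,H,\epsilon$. It holds even for root-mean-square error.
- **Two subroutines.** Theorem 5.1 fast-forwards any sparse Markov chain. Theorem 5.2 estimates any bounded function of a trajectory of any Markov chain.

| Method | Transitions | Queries for one value, up to logarithms |
|---|---|---|
| Amplitude estimation [4, 5, 6] | any | $H^2/\epsilon$ |
| Value iteration [2] | any | $SH^{3/2}/\epsilon+SH^2$ |
| Theorem 5.3 | any | $H^{3/2}/\epsilon+SH$ |
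| Theorems 5.3 and 5.4 (tight) | bounded $d$ | $H^{3/2}/\epsilon+\min\{H\sqrt{S/\epsilon},\ H^2/\epsilon\}$ |

*Table 1. For example, with bounded $d$, $S=H$ and $\epsilon=1$, the cost falls from $H^2$ to $H^{3/2}$.*

**Scope and positioning.** The results are theoretical and count simulator queries, not gates. They concern evaluation, not policy optimization. For dense transitions the bounds match at high and at low accuracy, and a gap remains in between.

## 2 Related Work

### 2.1 Classical sample efficiency

With a classical generative model, solving an MDP with $A$ actions takes $\widetilde\Theta(SAH^3/\epsilon^2)$ samples [7, 8]. The exponent of $H$ comes from the law of total variance along a trajectory. Theorem 5.2 uses the same law.

### 2.2 Quantum RL approaches

The closest work is by Wang, Sundaram, Kothari, Kapoor and Roetteler [2]. They prove that $\widetilde\Theta(SAH^{3/2}/\epsilon)$ queries are necessary and sufficient for the whole table $Q^*$ when $\epsilon=O(H^{-1/2})$. The term $n\sqrt H$ in our lower bound is essentially theirs. Doriguello [3] finds near-optimal policies with $\widetilde O(S\sqrt A H^{5/2}/\epsilon)$ queries, which still multiplies $1/\epsilon$ by $S$. Wiedemann et al. [6] apply amplitude estimation to rollouts. Cherrat, Kerenidis and Prakash [9] use block-encodings to output a quantum state proportional to $Q^\pi$, which is a different task.

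### 2.3 Quantum simulation of Markov chains

Apers and Sarlette [10] apply the $T$-th power of the discriminant matrix of a reversible chain in $\widetilde O(\sqrt T)$ walk steps. This does not by itself sample the $T$-step distribution. Quantum walks for nonreversible chains are studied in [11, 12], and preprocessing is used to amortize spanning-tree sampling in [13]. Lin and Lin [14] speed up classical algorithms whose query answers can usually be guessed. The steps of a random walk generally cannot be guessed, even when their law is known.

### 2.4 Origins of the techniques

Splitting a kernel into a known minorant and a residual goes back to Nummelin [15]. Using entropy increments to bound the influence of one step follows Benjamini, Duminil-Copin, Kozma and Yadin [16]. Our decomposition of a function along the variables it reads is in the spirit of O'Donnell, Saks, Schramm and Servedio [17]. Lemma A.3 is due to Belovs and Yolcu [18], and reading many values from one phase is Jordan's idea [19]. The lower bound uses the adversary method of Ambainis [22].

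## 3 Background and Preliminaries

### 3.1 Reinforcement Learning

An MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and effective horizon $H=1/(1-\gamma)$. We fix a known policy $\pi:\mathcal S\to\mathcal A$. Its values lie in $[0,H]$ and satisfy

$$Q^\pi(s,a)=r(s,a)+\gamma\sum_{u}P(u\mid s,a)V^\pi(u),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

The task is to estimate $Q^\pi$ on a given set $\mathcal J$ of $k$ pairs, called *targets*. The whole table is the case $k=SA$.

### 3.2 Quantum Access

As in [2, 3], the simulator is a unitary $\mathcal O=\bigoplus_{s,a}\mathcal O_{s,a}$ with

$$\mathcal O_{s,a}|0\rangle=\sum_u\sqrt{P(u\mid s,a)}\,|u\rangle|g_{s,a,u}\rangle ,$$

where the $g_{s,a,u}$ are arbitrary unknown unit vectors. A query is a controlled call to $\mathcal O$ or $\mathcal O^\dagger$. All other operations are free. For a Markov chain we omit the action.

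By deferring measurements, a procedure that never makes more than $q$ queries can be run as a $q$-query unitary. Tildes hide polylogarithmic factors in all parameters, including the inverse of the failure probability $\delta\in(0,1/3]$.

### 3.3 Quantum Estimation and Amplification

**Fact 1** ([4, Theorems 11 and 12], with medians). (a) Measuring $M^{-1/2}\sum_{\theta=0}^{M-1}e^{i\theta v}|\theta\rangle$ in the Fourier basis gives $v$ modulo $2\pi$ to within $2\pi/M$, with probability at least $8/\pi^2$. (b) The acceptance probability of a $q$-query procedure can be estimated to within $\eta$, with probability $1-\delta$, using $O(q\eta^{-1}\log(1/\delta))$ queries.

**Fact 2** ([20, Theorem 3.4]). Let $u$ be drawn from a row of $P$, let $X:\mathcal S\to\mathbb R^S$ be known, and let $M\ge1$. Then $\widetilde O(M)$ queries give, with probability $1-\delta$, an estimate of $\mathbb EX(u)$ with $\ell_\infty$ error at most $(\mathbb E\|X(u)\|_2^2)^{1/2}/M$.

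To apply [20], regard the basis label of the register $g$ as part of the outcome. Phases on outcomes are harmless, because the estimator reads an outcome only through operations controlled on it.

**Fact 3** ([21, Theorem 30], rank-one case). Let $W$ be a $q$-query unitary and $\Pi$ a known projector. Let $c>1$ satisfy $c\|\Pi W|0\rangle\|\le1/2$, and let $\zeta\in(0,1/2)$. With $O(qc\log(c/\zeta))$ queries one can implement a unitary $W'$ such that

$$(\langle0|\otimes\Pi)\,W'|0\rangle|0\rangle=c'\,\Pi W|0\rangle$$

for a real $c'$ with $|c'/c-1|\le\zeta$.

## 4 Policy Evaluation with Preprocessing

### 4.1 Framework Overview

Amplitude estimation uses about $H/\epsilon$ coherent rollouts per target, each of length $T=\widetilde O(H)$. We keep their number and lower their effective price, using a preprocessing phase shared by all targets.

**Algorithm 1.** *Input:* a policy $\pi$, targets $\mathcal J$ and accuracy $\epsilon$.

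1. If $k>S$, work first with the $S$ targets $(s,\pi(s))$ and accuracy $\epsilon/2$.
2. Truncate the return after $T=\lceil H\ln(4H/\epsilon)\rceil$ steps.
3. Estimate the expected returns by the cheapest of three methods: ordinary rollouts, fast-forwarded rollouts (Section 4.2), or stored transitions (Section 4.3).
4. If $k>S$, finish with one Bellman backup at each original target.

### 4.2 Fast-Forwarded Rollouts

We first learn each row of the chain approximately. From these estimates we compute a rule that skips ahead many steps without a query. The rule occasionally stops for a *repair*, which uses the simulator to correct for the error in the learned rows. The model error therefore affects the number of repairs, but not the law of the output.

### 4.3 Stored Transitions

Here we prepare one quantum sample of the successor of each state at each time step. Together these $ST$ samples determine a trajectory from every start state. Ordinary amplitude estimation would need to reflect about all of them. We show that it is enough to test the $T$ samples that a trajectory uses, and that these tests can be combined at cost $\sqrt T$.

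**Complexity summary.** For bounded $d$, the first method costs $\widetilde O(Sm)$ once and $\widetilde O(m+T/m)$ per rollout, for any $m\ge1$. The second costs $\widetilde O(ST)$ once and, in effect, $O(\sqrt T)$ per rollout.

## 5 Theoretical Analysis

Complete proofs are in Appendix A.

### 5.1 Assumptions

We keep only the first assumption of [1].

**(A1) Sparsity.** Every row $P(\cdot\mid s,a)$ has at most $d$ nonzero entries.

The number $d$ is known, but the positions of the entries are not. The choice $d=S$ is always allowed.

### 5.2 Quantum Subroutine Complexity

**Theorem 5.1 (Fast-Forwarded Sampling).** *Let $P$ be a Markov chain on $S$ states satisfying (A1), and let $T,m\ge1$. With $\widetilde O(S\sqrt d\,m)$ queries one can compute classical data that have the following property with probability $1-\delta$. Given any state $s$ and any $t\le T$, one can sample from $P^t(s,\cdot)$, to total variation error $\delta$, with at most*

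$$\widetilde O(m+dT/m)$$

*further queries.*

**Proof sketch.** A step needs repair only to the extent that it carries information about where the skipping rule will next stop. That information is bounded by an entropy increment, plus a loss that can be absorbed. The increments telescope, so the expected number of repairs is $\widetilde O(1+dT/m^2)$. Each repair costs $\widetilde O(m)$.

**Theorem 5.2 (Estimation from Stored Transitions).** *Let $P$ be any Markov chain on $S$ states. For $j=1,\dots,k$, let $F_j:\mathcal S^{T+1}\to[0,1]$ be known, and let $v_j$ be its mean on a $T$-step trajectory from a given start state. For $\eta\in(0,1]$, all $v_j$ can be estimated to within $\eta$, with probability $1-\delta$, using*

$$O\big((ST+k\sqrt T/\eta)\log(k/\delta)\big)$$

*queries.*

**Proof sketch.** Write $F_j-v_j$ as a sum of $T$ martingale differences, whose variances total at most one. Multiplying the stored state by the $t$-th difference makes the sample used at time $t$ orthogonal to its original state. Two queries detect this. These tests give an adversary solution for writing all the $v_j$ into phases at once.

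### 5.3 Sample Complexity of Evaluation

From now on, $n=\min\{k,S\}\,H/\epsilon$.

**Theorem 5.3 (Evaluation Sample Complexity).** *Assume (A1) and $0<\epsilon\le H$. With probability $1-\delta$, Algorithm 1 returns $\widehat Q$ with $\max_{\mathcal J}|\widehat Q-Q^\pi|\le\epsilon$. It uses*

$$\widetilde O\Big(\frac{kH}{\epsilon}+\min\Big\{nH,\ \ n\sqrt H+SH,\ \ n\sqrt{dH}+d^{3/4}\sqrt{nSH}\Big\}\Big)$$

*queries.*

**Proof sketch.** The three entries of the minimum come from ordinary rollouts, from Theorem 5.2, and from Theorem 5.1 with the best choice of $m$. The final backups cost $\widetilde O(kH/\epsilon)$.

### 5.4 Optimality

**Theorem 5.4 (Evaluation Lower Bound).** *Let $S\ge4$, $H\ge2$ and $0<\epsilon\le H/1000$. Fix any policy $\pi$ and any set of $k$ targets. Suppose an algorithm achieves $\sum_{\mathcal J}(\widehat Q-Q^\pi)^2\le k\epsilon^2$ with probability $2/3$ on every MDP with $d=2$. Then it makes*

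$$\widetilde\Omega\Big(\frac{kH}{\epsilon}+n\sqrt H+\min\{\sqrt{nSH},\,nH\}\Big)$$

*queries. No logarithm is lost if $H\ge\log_2S$.*

**Proof sketch.** For the last term, build about $n$ tracks, each with $D\approx\min\{H,S/n\}$ stages. Each stage hides a bit and lasts about $H/D$ steps. The values count the tracks of odd parity, so they are sensitive to every bit. Reading a bit costs $\sqrt{H/D}$ queries, for a total of $n\sqrt{DH}$.

### 5.5 End-to-End Complexity

Comparing Theorems 5.3 and 5.4 gives the following.

**Corollary 5.5.** *In the parameter range of Theorem 5.4, and for $2\le d=O(1)$, the query complexity of evaluation is*

$$\widetilde\Theta\big(kH/\epsilon+n\sqrt H+\min\{\sqrt{nSH},\,nH\}\big),$$

*for both maximum and root-mean-square error. The same holds for every $d\ge2$ if $n\ge S\sqrt H$ or $n\le S/H$.*

**Implication.** For the whole table the complexity is $\widetilde\Theta((SAH+SH^{3/2})/\epsilon)$. This holds throughout the range for bounded $d$, and for arbitrary transitions when also $\epsilon\le\sqrt H$. Euclidean error $\epsilon_2$, the criterion of [1], corresponds to $\epsilon=\epsilon_2/\sqrt{SA}$.

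## 6 Discussion

For bounded $d$ and $k\le S$ there are three regimes.

- If $S\le n$, the cost is $n\sqrt H$. A value is then no more expensive than in a two-state chain.
- If $n\le S\le nH$, the cost is $\sqrt{nSH}$. It grows only as $\epsilon^{-1/2}$, because more rollouts justify a better model, and a better model makes each rollout cheaper.
- If $S\ge nH$, the cost is $nH$, and ordinary rollouts are optimal.

## 7 Conclusion

For sparse MDPs we have determined the quantum query complexity of policy evaluation up to logarithms. For every MDP, the rate $H^{3/2}/\epsilon$ per value is attainable after $\widetilde O(SH)$ queries of preprocessing.

## References

1. K. Cherukuri, A. Lala, Y. Yardi. Q-Policy: Quantum-enhanced policy evaluation for scalable reinforcement learning. arXiv:2505.11862, 2025.
2. D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. ICML 2021; arXiv:2112.08451.
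3. J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826, 2026.
4. G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.
5. A. Montanaro. Quantum speedup of Monte Carlo methods. Proc. R. Soc. A 471, 2015.
6. S. Wiedemann, D. Hein, S. Udluft, C. Mendl. Quantum policy iteration via amplitude estimation and Grover search. arXiv:2206.04741, 2022.
7. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Mach. Learn. 91, 2013.
8. A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.
9. E. A. Cherrat, I. Kerenidis, A. Prakash. Quantum reinforcement learning via policy iteration. arXiv:2203.01889, 2022.
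10. S. Apers, A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. arXiv:1804.02321, 2018.
11. B. Claudon, J.-P. Piquemal, P. Monmarché. Quantum speedup for nonreversible Markov chains. Nat. Commun., 2025.
12. A. Banerjee, A. Sharma, S. Soman. Quantum fast-forwarding beyond reversibility: the $\alpha$-perturbed $n$-cycle. arXiv:2606.26584, 2026.
13. Y. Hamoudi, A. Tanasa, S. Teganahally Sridhara. Quantum sampling of random spanning trees via amortized data structures. arXiv:2609.40314, 2026.
14. C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. Theory Comput. 12, 2016.
15. E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete 43, 1978.
16. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab. 43, 2015.
17. R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. FOCS 2005.
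18. A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
19. S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 2005.
20. A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022; arXiv:2111.09787.
21. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019; numbering as in arXiv:1806.01838.
22. A. Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci. 64, 2002.

# Technical Appendix

## A Proofs

### Proof of Theorem 5.1

If $m<100\sqrt d$, direct simulation uses $T\le100\,dT/m$ queries and proves the theorem. Assume $m\ge100\sqrt d$. We begin with two lemmas about a single row $p$ of $P$.

**Lemma A.1.** *With $\widetilde O(\sqrt d\,m)$ queries one can find, with probability $1-\delta$, a vector $w\ge0$ such that $0\le\sqrt{p_u}-\sqrt{w_u}\le1/m$ for all $u$.*

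*Proof.* Put $\alpha=1/(4m)$. We maintain positive numbers $y_u\ge p_u$, starting from $y_u=1$.

In one round, let $X(u)$ be the $u$-th basis vector divided by $\sqrt{y_u}$. Then $\mathbb E\|X\|_2^2=\sum_up_u/y_u\le d$. Fact 2 with $M=\sqrt d/\alpha$ gives $\hat p$ with $|\hat p_u-p_u|\le\alpha\sqrt{y_u}$ for all $u$. Replace $y_u$ by $y'_u=\hat p_u+2\alpha\sqrt{y_u}$. Then

$$p_u<y'_u\le p_u+3\alpha\sqrt{y_u}\le p_u+\tfrac12y_u+\tfrac92\alpha^2 .$$

After $\lceil\log_2\alpha^{-2}\rceil$ rounds, $y_u\le2p_u+10\alpha^2$.

Estimate $\hat p$ once more and set $w_u=\max\{0,\hat p_u-\alpha\sqrt{y_u}\}$. Then $0\le p_u-w_u\le2\alpha\sqrt{2p_u+10\alpha^2}$. If $\sqrt{p_u}\le4\alpha$, the claim is immediate. Otherwise

$$\sqrt{p_u}-\sqrt{w_u}\le\frac{p_u-w_u}{\sqrt{p_u}}\le2\alpha\sqrt{2+10/16}\le4\alpha .$$

A union bound over the rounds completes the proof. ∎

Given such a vector $w$, define

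$$\mathcal U=\{u:\sqrt{w_u}\ge24/m\},\qquad \beta=2500\,d/m^2\le\tfrac14 .$$

For $u\in\mathcal U$, put $e_u=6\sqrt{w_u}/m$ and $x_u=(p_u-w_u)/e_u$. Of these quantities, only $x_u$ is unknown. We have

$$|\mathcal U|\le d,\qquad e_u\le\frac{w_u}4,\qquad 0\le x_u\le0.35,\qquad \sum_{u\notin\mathcal U}p_u\le\frac\beta4. \tag{1}$$

The third bound follows from $p_u-w_u\le2\sqrt{w_u}/m+1/m^2$. The fourth holds because $p_u\le625/m^2$ outside $\mathcal U$. In particular, $\mathcal U$ is nonempty.

**Lemma A.2.** *Each of the following can be done to total variation error $\zeta$ with $m\cdot\mathrm{polylog}(m/\zeta)$ queries:*

*(a) output each $u\notin\mathcal U$ with probability $p_u/\beta$, and "none" otherwise;*

*(b) given $u\in\mathcal U$, toss a coin with heads probability $(1+x_u)/2$.*

*Proof.* For (a), apply Fact 3 with factor $\beta^{-1/2}$ and the projector onto successors outside $\mathcal U$, then measure. The hypothesis of Fact 3 holds by (1).

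For (b), let $c=\max\{1,1/(4\sqrt{w_u})\}$. Since $p_u\le2w_u$, Fact 3 gives a unitary $W$ and a projector $\Pi$ with $\|\Pi W|0\rangle\|^2=c^2p_u$, up to the chosen precision. If $c=1$, use the oracle itself.

The $(0,0)$ entry of $W^\dagger(2\Pi-I)W$ is $2c^2p_u-1$. Using a control qubit, average this unitary with a known unitary whose $(0,0)$ entry is $1-2c^2w_u\in[-1,1]$. The result has $(0,0)$ entry $c^2e_ux_u$.

Apply Fact 3 again, with projector $|0\rangle\langle0|$ and factor $1/(c^2e_u)\ge4$. This is allowed because $x_u\le0.35$. The entry becomes $x_u$, and a Hadamard test gives the coin. Precision $\zeta/\mathrm{poly}(m)$ suffices in both applications. Up to logarithms, the cost is $c/(c^2e_u)\le m$. ∎

Preprocessing applies Lemma A.1 to every row, with failure probability $\delta/S$ each. Assume that all applications succeed. The sampler is cut off at its stated query budget in any case.

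**1. The sampler.** A *label* is a pair $(t,s)$ with $0\le t\le T$. We construct known distributions $K_{t,s}$ on labels with first coordinate at most $t$. Let $K_{0,s}$ be the point mass at $(0,s)$.

Fix $t\ge1$ and $s$. Let $p=P(s,\cdot)$, with $w,\mathcal U,e_u,x_u$ as above, and abbreviate $K_u=K_{t-1,u}$. Define

$$q=\sum_up_uK_u,\qquad \bar K=\frac{\sum_{u\in\mathcal U}w_uK_u}{\sum_{u\in\mathcal U}w_u},\qquad D_u=K_u-\bar K,\qquad \sigma=\sum_{u\in\mathcal U}e_u\|D_u\|_1,$$

$$\ell=(1-\beta-\sigma)\bar K-\sum_{u\in\mathcal U}e_u|D_u|,\qquad \lambda=\beta+2\sigma .$$

Here $|D_u|$ is the entrywise absolute value. All of these except $q$ are known.

We have $\sigma\le2\sum_{\mathcal U}e_u\le12\sqrt d/m\le0.12$. By (1),

$$\sum_{\mathcal U}e_u|D_u|\le\tfrac14\sum_{\mathcal U}w_u(K_u+\bar K)\le\tfrac12\bar K .$$

Hence $\ell\ge0$, and its mass is $1-\lambda$. Define $K_{t,s}$ to be $\ell$ plus mass $\lambda$ at the new label $(t,s)$.

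Since $\sum_{\mathcal U}w_uD_u=0$, we have $q=\bar K+\sum_{\mathcal U}e_ux_uD_u+\sum_{u\notin\mathcal U}p_uD_u$. Writing $D_u^\pm$ for the positive and negative parts of $D_u$, we obtain

$$q-\ell=\sigma\bar K+\Big[\sum_{u\notin\mathcal U}p_uK_u+\Big(\beta-\sum_{u\notin\mathcal U}p_u\Big)\bar K\Big]+\sum_{u\in\mathcal U}e_u\big[(1+x_u)D_u^++(1-x_u)D_u^-\big]. \tag{2}$$

The three parts are nonnegative. Because $\|D_u^\pm\|_1=\|D_u\|_1/2$, their masses are the known numbers $\sigma$, $\beta$ and $\sigma$. So $\rho_{t,s}=(q-\ell)/\lambda$ is a distribution on labels with first coordinate less than $t$.

To sample from $\rho_{t,s}$, choose a part of (2) in proportion to its mass.

- For the first part, draw from $\bar K$.
- For the second, run Lemma A.2(a). Draw from $K_u$ if it returns $u$, and from $\bar K$ otherwise.
- For the third, choose $u$ with probability $e_u\|D_u\|_1/\sigma$ and toss the coin of Lemma A.2(b). Draw from the normalized $D_u^+$ on heads and from the normalized $D_u^-$ on tails.

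We call this a *repair*. It costs $\widetilde O(m)$ queries. Until Step 4 we treat repairs as exact.

On input $(t,s)$, the sampler draws a label from $K_{t,s}$. While the current label $(t',s')$ has $t'\ge1$, it replaces that label by a draw from $\rho_{t',s'}$. On reaching a label $(0,u)$, it outputs $u$. This takes at most $t$ repairs.

**2. Correctness.** The label $(t,s)$ is immediately replaced by a draw from $\rho_{t,s}$. So starting from $K_{t,s}$ gives the same output law as starting from $\ell+\lambda\rho_{t,s}=\sum_up_uK_{t-1,u}$. By induction on $t$, that law is $P^t(s,\cdot)$.

Let $N_t(s)$ be the expected number of repairs when starting from $K_{t,s}$. The same observation gives

$$N_t(s)=\lambda+\sum_up_uN_{t-1}(u),\qquad N_0=0. \tag{3}$$

**3. Expected number of repairs.** Let $\mathrm{Ent}$ denote entropy in nats. Put $L=\ln(S(T+1))$ and $h_t(s)=\mathrm{Ent}(K_{t,s})\le L$. For fixed $(t,s)$, set

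$$I=\sum_up_u\,\mathrm{KL}(K_u\|q)=\mathrm{Ent}(q)-\sum_up_uh_{t-1}(u).$$

Pinsker's inequality and $w\le p$ give $\sum_{\mathcal U}w_u\|K_u-q\|_1^2\le2I$. By convexity, also $\sum_{\mathcal U}w_u\|\bar K-q\|_1^2\le2I$. Hence $\sum_{\mathcal U}w_u\|D_u\|_1^2\le8I$.

By Cauchy–Schwarz, $2\sigma\le(12\sqrt d/m)\sqrt{8I}\le\sqrt{\beta I}$. Therefore

$$\lambda\le\beta+\frac{\beta L}2+\frac I{2L}. \tag{4}$$

The function $\varphi(y)=-y\ln y$ is subadditive, and $q=\ell+\lambda\rho_{t,s}$. Thus

$$\mathrm{Ent}(q)\le\sum_z\varphi(\ell(z))+\varphi(\lambda)+\lambda\,\mathrm{Ent}(\rho_{t,s})\le h_t(s)+\lambda L .$$

Substitute this into (4) and move $\lambda/2$ to the left side:

$$\lambda\le(L+2)\beta+\frac1L\Big(h_t(s)-\sum_up_uh_{t-1}(u)\Big).$$

By (3) and induction, $N_t(s)\le(L+2)\beta t+h_t(s)/L$. In particular,

$$N_t(s)\le B:=1+(L+2)\beta T .$$

**4. Worst-case cost.** Let $B^*\le T$ be the largest expected number of repairs when starting from a single label. The first two parts of (2) are mixtures of the distributions $K_{t-1,u}$. The third has relative weight $\sigma/\lambda\le1/2$. Hence $B^*\le1+B+B^*/2$, that is, $B^*\le2B+2$.

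By Markov's inequality, from any label the sampler finishes within $\lceil4B+4\rceil$ repairs with probability at least $1/2$. Stop it after

$$R=\lceil4B+4\rceil\,\lceil\log_2(2/\delta)\rceil$$

repairs. By the Markov property, this changes the output law by at most $\delta/2$. Performing each repair to error $\delta/(2R)$ changes it by at most a further $\delta/2$. The total cost is $\widetilde O(Rm)=\widetilde O(m+dT/m)$. ∎

### Proof of Theorem 5.2

Inner products are conjugate-linear in the first argument. We include the short proof of the following lemma of Belovs and Yolcu [18].

**Lemma A.3.** *For $x$ in a finite set, let $\xi_x,\tau_x$ be unit vectors in one space. Let $\omega_x$ be a vector in another space and $R_x$ a unitary on it. Suppose that, for all $x,y$,*

$$\langle\xi_x,\xi_y\rangle-\langle\tau_x,\tau_y\rangle=\langle\omega_x,\omega_y\rangle-\langle R_x\omega_x,R_y\omega_y\rangle. \tag{5}$$

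*Then, for every $K$, an algorithm independent of $x$ maps $\xi_x$ to within $2\|\omega_x\|/\sqrt K$ of $\tau_x$ using $K$ controlled calls to $R_x$.*

*Proof.* By (5), the families $\xi_x\oplus R_x\omega_x$ and $\tau_x\oplus\omega_x$ have the same Gram matrix. So a single unitary $W$ maps the first to the second.

Consider $K^{-1/2}(\xi_x\oplus\dots\oplus\xi_x\oplus\omega_x)$, with $K$ summands $\xi_x$. In step $i$, apply $R_x$ to the last summand, and then apply $W$ to the $i$-th and last summands. After $K$ steps the vector is $K^{-1/2}(\tau_x\oplus\dots\oplus\tau_x\oplus\omega_x)$.

The algorithm runs these steps with the last summand initially zero, that is, on $\xi_x$ tensored with a uniform counter. Omitting $\omega_x$ at the start and at the end costs $\|\omega_x\|/\sqrt K$ each time. ∎

We first treat a finite family of oracles, indexed by $x$. Write $v_x\in[0,1]^k$ for the vector of means under oracle $x$.

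**1. The stored state.** Let $\psi_{x,s}$ be the state that oracle $x$ prepares for row $s$. With $ST$ queries, prepare

$$\Psi_x=\bigotimes_{t=1}^T\bigotimes_{s\in\mathcal S}\psi_{x,s},\qquad\text{and put }G_{xy}=\langle\Psi_x,\Psi_y\rangle .$$

Fix $j$, and let $s_0$ be its start state. A computational basis state determines a trajectory: $s_t$ is the successor written in register $(t,s_{t-1})$. Functions of the trajectory thus act as diagonal operators. In the state $\Psi_x$, the trajectory has the law of the chain.

Define a reflection $R_{x,j,t}$ as follows. Compute $s_{t-1}$ from the registers with time index less than $t$. Apply $2|\psi_{x,s}\rangle\langle\psi_{x,s}|-I$ to register $(t,s)$, where $s=s_{t-1}$. Then uncompute $s_{t-1}$. This takes two queries, even when controlled on $j$ and $t$, and it fixes $\Psi_x$.

**2. Martingale differences.** Let

$$\Delta_{x,j,t}=\mathbb E_x[F_j\mid s_0,\dots,s_t]-\mathbb E_x[F_j\mid s_0,\dots,s_{t-1}],$$

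where each expectation continues the given path under chain $x$. Then $\sum_t\Delta_{x,j,t}=F_j-v_{x,j}$, and

$$\sum_t\|\Delta_{x,j,t}\Psi_x\|^2=\mathrm{Var}_x(F_j)\le1 .$$

Fix basis values for the registers before time $t$, and let $s=s_{t-1}$. Then $\Delta_{x,j,t}$ acts only on register $(t,s)$, and it has mean zero there. It therefore maps $\psi_{x,s}$ to a vector orthogonal to $\psi_{x,s}$. Consequently

$$R_{x,j,t}\,\Delta_{x,j,t}\Psi_x=-\Delta_{x,j,t}\Psi_x .$$

Taking direct sums over $t=1,\dots,T$, define

$$a_x=\bigoplus_t\Psi_x,\qquad b_{x,j}=\bigoplus_t\Delta_{x,j,t}\Psi_x,\qquad R_{x,j}=\bigoplus_tR_{x,j,t},\qquad c_{x,j}=T^{-1/4}a_x+iT^{1/4}b_{x,j}.$$

The reflection $R_{x,j}$ fixes $a_x$ and negates $b_{x,j}$. These two vectors are therefore orthogonal, and $\|c_{x,j}\|^2\le2\sqrt T$. Moreover,

$$\langle a_x,b_{y,j}\rangle=\langle\Psi_x,F_j\Psi_y\rangle-v_{y,j}G_{xy},\qquad \langle b_{x,j},a_y\rangle=\langle\Psi_x,F_j\Psi_y\rangle-v_{x,j}G_{xy}.$$

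The reflections change only the sign of the cross terms in $\langle c_{x,j},c_{y,j}\rangle$. Hence

$$\langle c_{x,j},c_{y,j}\rangle-\langle R_{x,j}c_{x,j},R_{y,j}c_{y,j}\rangle=2i\big(\langle a_x,b_{y,j}\rangle-\langle b_{x,j},a_y\rangle\big)=2i(v_{x,j}-v_{y,j})G_{xy}. \tag{6}$$

**3. Writing the means into phases.** Put $M=\lceil4\pi/\eta\rceil$, and let $\theta$ range uniformly over $\{0,\dots,M-1\}^k$. Set

$$\xi_x=\Psi_x\otimes M^{-k/2}\sum_\theta|\theta\rangle,\qquad \tau_x=\Psi_x\otimes M^{-k/2}\sum_\theta e^{i\theta\cdot v_x}|\theta\rangle .$$

For $z\in[0,1]$, define $f_{x,j}(\theta,z)=\sqrt{\theta_j/2}\,e^{iz\,\theta\cdot v_x}$. Regard these functions as vectors in $L^2$ of the uniform probability measure. They span a finite-dimensional space, and $\|f_{x,j}\|^2\le M/2$. Let

$$\omega_x=\bigoplus_jc_{x,j}\otimes f_{x,j},\qquad R_x=\bigoplus_jR_{x,j}\otimes I .$$

By (6), the right side of (5) equals

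$$G_{xy}\,\mathbb E_\theta\int_0^1 i\,\theta\cdot(v_x-v_y)\,e^{iz\,\theta\cdot(v_y-v_x)}\,dz=G_{xy}\,\mathbb E_\theta\big[1-e^{i\theta\cdot(v_y-v_x)}\big].$$

This is the left side of (5). Since $\|\omega_x\|^2\le kM\sqrt T$, Lemma A.3 prepares $\tau_x$ to error $1/20$ with $O(kM\sqrt T)$ further queries.

**4. Readout.** The second factor of $\tau_x$ is a product over $j$. By Fact 1(a), Fourier measurements give each $v_{x,j}$ to within $\eta/2$, with probability at least $8/\pi^2-1/20>3/4$. Here we take representatives in $(-\pi,\pi]$.

The total query count $q=O(ST+k\sqrt T/\eta)$ does not depend on the finite family. Take the family to be a $\zeta$-net, in operator norm, of the compact set of all oracles on the given registers. Replacing an oracle by its nearest net point changes the output law by at most $q\zeta$ and each mean by at most $2T\zeta$. For small enough $\zeta$, each estimate is therefore $\eta$-accurate with probability at least $2/3$, for every oracle.

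Repeat $O(\log(k/\delta))$ times and take coordinatewise medians. ∎

### Proof of Theorem 5.3

**Case $k\le S$.** Take the chain induced by $\pi$, with rewards $r(s)=r(s,\pi(s))$. For each target $(s,a)$, add a start state with row $P(\cdot\mid s,a)$ and reward $r(s,a)$. The value of that state is $Q^\pi(s,a)$. The new chain has at most $2S$ states and satisfies (A1), and its oracle costs one query.

Put $\eta=\epsilon/H$, so that $n=k/\eta$. Let $T=\lceil H\ln(4/\eta)\rceil$ and

$$F(s_0,\dots,s_T)=(1-\gamma)\sum_{t<T}\gamma^tr(s_t)\in[0,1].$$

From the start state of a target, $|\mathbb EF-Q^\pi(s,a)/H|\le\gamma^T\le\eta/4$. It suffices to estimate each $\mathbb EF$ to within $\eta/2$. There are three ways to do so.

(i) Simulate $T$ steps and accept with probability $F$. By Fact 1(b), the $k$ estimates cost $\widetilde O(nH)$.

(ii) Apply Theorem 5.2, at cost $\widetilde O(SH+n\sqrt H)$.

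(iii) Preprocess as in Theorem 5.1, with error parameter $\min\{\delta/2,\eta/4\}$. Draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, and reject if $t\ge T$. Otherwise sample the state $u$ at time $t$, and accept with probability $r(u)$. The acceptance probability is within $\eta/4$ of $\mathbb EF$. Estimate it to within $\eta/4$ by Fact 1(b), with failure probability $\delta/(2k)$ per target.

The cost of (iii) is $\widetilde O\big((S\sqrt d+n)m+ndH/m\big)$. Choosing $m=\sqrt{ndH/(S\sqrt d+n)}$ makes it, up to logarithms,

$$\sqrt{ndH(S\sqrt d+n)}\le n\sqrt{dH}+d^{3/4}\sqrt{nSH}.$$

If this choice gives $m<1$, the left side exceeds $nH$, and (i) already meets the bound.

**Case $k>S$.** Apply the first case to the pairs $(s,\pi(s))$ with accuracy $\epsilon/2$. Clip the result to get $\widehat V\in[0,H]^S$. For each target, estimate $\sum_uP(u\mid s,a)\widehat V(u)$ to within $\epsilon/2$ by Fact 1(b), at cost $\widetilde O(H/\epsilon)$. The Bellman equation then gives $Q^\pi(s,a)$ to within $\epsilon$. A union bound completes the proof. ∎

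### Proof of Theorem 5.4

**Lemma A.4.** *Let oracles $\mathcal O_x$ and vectors $y(x)\in\mathbb R^g$ be indexed by $x\in\{0,1\}^N$. Suppose the bits form $g$ groups of equal size, and that:*

- *flipping a bit of group $j$ changes $y_j$ by at least $30\epsilon$;*
- *$\mathcal O_x$ is block diagonal, and different bits affect disjoint sets of blocks;*
- *flipping a bit changes $\mathcal O_x$ by at most $\vartheta$ in operator norm.*

*Then outputting $\hat y$ with $\|\hat y-y(x)\|_2^2\le16g\epsilon^2$, with probability $2/3$ for every $x$, requires at least $N/(50\vartheta)$ queries.*

*Proof.* Choose $x$ and a bit $i$ uniformly at random. Let $j$ be the group of $i$, and let $x'$ be $x$ with bit $i$ flipped.

When the algorithm succeeds, at most a fraction $16/225<1/10$ of the coordinates have error $15\epsilon$ or more. So the event $|\hat y_j-y_j(x)|<15\epsilon$ has average probability at least $0.6$ on input $x$. The corresponding event for $x'$ is disjoint from it. Hence the output laws on $x$ and $x'$ have average total variation distance at least $0.2$.

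Pure states whose measurement laws are at distance $\tau$ have overlap at most $1-\tau^2/2$. The purified final states therefore satisfy $\mathbb E|\langle\phi_x,\phi_{x'}\rangle|\le0.98$. Initially this average is $1$, and only queries change it.

Let $\Pi_i$ project onto the blocks affected by bit $i$. One query changes the overlap by at most

$$\vartheta\|\Pi_i\phi_x\|\,\|\Pi_i\phi_{x'}\|\le\tfrac\vartheta2\big(\|\Pi_i\phi_x\|^2+\|\Pi_i\phi_{x'}\|^2\big).$$

The $\Pi_i$ are mutually orthogonal, so the average of this quantity is at most $\vartheta/N$. ∎

Let $\mathcal S_0$ consist of the $\lceil S/2\rceil$ states that carry the most targets. They carry $k_0\ge k/2$ targets, which we call *active* and give reward zero. We build three families of instances on the remaining $S_1=\lfloor S/2\rfloor$ states. At those states we describe only the action chosen by $\pi$. Every unspecified pair is a self-loop with reward zero. All rows have at most two nonzero entries.

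Each row depends on at most one bit. We take its two prepared states to be the real vectors of square roots of the probabilities. We let its two oracles differ by the plane rotation that takes one vector to the other. The distance between the oracles then equals the distance between the vectors.

Note that $\gamma\ge1/2$, and put $\alpha=960\,\epsilon/H\le1$.

**1. The term $kH/\epsilon$.** Use two absorbing states, with rewards $1$ and $0$. Active target $i$ moves to the first with probability $1/2+\alpha x_i/4$, and otherwise to the second. Let $y_i$ be its action-value.

Flipping $x_i$ changes $y_i$ by $\gamma H\alpha/4\ge30\epsilon$. The derivative of $\arcsin\sqrt p$ is $1/(2\sqrt{p(1-p)})$, so $\vartheta\le\alpha$. Lemma A.4 with $N=g=k_0$ gives $\Omega(kH/\epsilon)$.

**2. Connecting targets to gadgets.** In the other two families, let

$$g=\min\{k_0,\lfloor S/4\rfloor\}=\Theta(\min\{k,S\}).$$

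We build $g$ gadgets, each with a root state whose value is $y_j$. Each active target moves deterministically to a root. Distribute them so that each root receives at least $\lfloor k_0/g\rfloor\ge k/(4g)$ targets. Those targets have action-value $\gamma y_j$.

Average their estimates and divide by $\gamma$ to obtain $\hat y_j$. When the evaluation algorithm succeeds, convexity gives

$$\|\hat y-y\|_2^2\le\gamma^{-2}\cdot\frac{4g}k\cdot k\epsilon^2\le16g\epsilon^2 .$$

**3. The term $n\sqrt H$.** Gadget $j$ has two states: the root, with reward $1$, and another with reward $0$. The chain switches between them with probability $p_j=(1+\alpha x_j)/(4H)\le1/4$. Then

$$y_j=\frac H2+\frac1{2(1/H+2\gamma p_j)}.$$

Since $1/H+2\gamma p_j\le2/H$, flipping $x_j$ changes $y_j$ by at least $\gamma\alpha H/16\ge30\epsilon$. Since $p(1-p)\ge3/(16H)$ between the two values of $p_j$, we have $\vartheta\le\alpha/\sqrt H$. Lemma A.4 gives $\Omega(g\sqrt H/\alpha)=\Omega(n\sqrt H)$.

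**4. The last term.** Let $b$ be the largest power of two with $b\le H/(900\epsilon)$, so that $gb=\Theta(n)$. Put

$$D=\Big\lfloor\min\Big\{H,\ \frac{S_1-2}{3gb}\Big\}\Big\rfloor .$$

If $D=0$, then $S=O(n)$ and $\sqrt{nSH}=O(n\sqrt H)$. If $H<\log_2S$, then $nH\le n\sqrt{H\log_2S}$. Step 3 suffices in both cases. So assume $D\ge1$ and $H\ge\log_2S$. Then $D=\Theta(\min\{H,S/n\})$ and $\log_2b\le H$.

Each gadget begins with a complete binary tree of fair coin tosses, which leads to one of $b$ tracks. A track has its own bits $x_1,\dots,x_D$ and states $(i,c)$, for $1\le i\le D$ and $c\in\{0,1\}$. It is entered at $(1,0)$. From $(i,c)$ the chain moves to $(i+1,c\oplus x_i)$ with probability $D/H$, and otherwise stays.

The two states $(D+1,c)$ are shared by all tracks. They are absorbing and have reward $c$. All other rewards are zero. The construction uses at most $3gbD+2\le S_1$ states.

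The expected discount accumulated in one stage is

$$\frac{\gamma D/H}{1-\gamma(1-D/H)}=\frac{\gamma D}{1+\gamma D}.$$

Therefore

$$y_j=\gamma^{\log_2b}\Big(\frac{\gamma D}{1+\gamma D}\Big)^D\cdot\frac Hb\cdot\#\{\text{tracks of gadget }j\text{ with odd parity}\}.$$

The first factor is at least $\gamma^H\ge1/4$. The second is at least $e^{-1/\gamma}\ge e^{-2}$. Flipping any bit of gadget $j$ changes the count by one, so it changes $y_j$ by at least $H/(30b)\ge30\epsilon$.

Here $N=gbD$ and $\vartheta=\sqrt{2D/H}$. Lemma A.4 gives

$$\Omega\big(gb\sqrt{DH}\big)=\Omega\big(\min\{nH,\sqrt{nSH}\}\big).$$

The largest of the three lower bounds is at least a third of their sum. ∎

## B Assumption Justification and Discussion

Besides sparsity, [1] makes two assumptions. Its (A2) bounds the norm of the Bellman operator by some $\kappa<1/\gamma$. That operator is affine, so we read this as a bound on its Lipschitz constant. Its (A3) places the normalized vector $Q^\pi$ in a data structure. We read this as referring to the current iterate, since otherwise the answer is given up to scale.

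Under this reading, the bound $\widetilde O(d\kappa/\epsilon_2)$ for Euclidean error $\epsilon_2$ is false. Take one action and an even $S$, and arrange all states in pairs as in Step 3 of the last proof. The matrix $P$ is symmetric and stochastic, with $d=2$. The Bellman operator thus has Lipschitz constant $\gamma$ in every $\ell_p$ norm. For $H\ge2$ and $\epsilon_2\le H\sqrt S/1000$, Lemma A.4 with $g=S/2$ and $\epsilon=\epsilon_2/\sqrt S$ shows that $\Omega((SH)^{3/2}/\epsilon_2)$ queries are needed. The $1/\epsilon_2$ dependence stated in [1] is correct, and Corollary 5.5 supplies the missing factors.

## C Limitations and Extensions

**Limitations.** For unbounded $d$ and $S/H<n<S\sqrt H$, our upper and lower bounds differ by a factor of at most $\min\{d^{3/4},\sqrt H\}$, up to logarithms. The tables in Theorem 5.1 have $O(S^2T^2)$ entries. Theorem 5.2 stores $ST$ quantum samples, and we do not bound the gate cost of the unitary in Lemma A.3.

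**Extensions.** Theorem 5.2 allows any bounded function of the trajectory. It therefore also covers finite-horizon returns, probabilities of reaching a set within $T$ steps, and tail probabilities of the truncated return.

**Future work.** The main open question is whether the formula of Corollary 5.5 holds for dense transitions at every accuracy.
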